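\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\df}{\doteq}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\trace}{\operatorname{trace}}

\begin{document}

\title{Online Output Prediction for Observable Bilinear Systems: A Cryptographic Separation of Open from Closed Loop, and the Role of Dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Output Prediction for Observable Bilinear Systems}
\institute{}
\maketitle

\begin{abstract}
A predictor that serves a controller must learn from the data that the controller produces. This paper asks when that can be done in polynomial time for an unknown bilinear plant. We assume that the outputs are bounded, that the noise-free outputs of one control interval determine the state, and that sub-Gaussian noise enters only the measurements. No excitation is assumed. For exponentially stable plants in open loop, we attain cumulative squared error $O(\log^3T)$ over $T$ intervals, with polynomial dependence on the dimensions and on the stability and observability constants. In closed loop this is impossible if pseudorandom functions of logarithmic depth exist. For every $\delta>0$ and every polynomial-time predictor, some stable plant of size $T^\delta$, with all states measured, and some controller force error $T^{1/2-\delta}$ under Gaussian noise and $T^{1-\delta}$ under bounded state-dependent noise. Dissipativity removes the obstruction. If the plant has an unknown common quadratic Lyapunov function with margin $\gamma\ge0$ and condition number $\kappa$, a recursive predictor attains error of order $\min\{\kappa\gamma^{-1}\log T,\sqrt{\kappa T\log T}\}$ under any controller. Under the same cryptographic assumption, the exponents of $\gamma$, $\kappa$ and $T$ are optimal for polynomial-time predictors, up to polynomial factors in the dimension.
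\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:Intro}

Bilinear dynamics appear whenever a control input sets a flow or a conductance, as in the heating of buildings. Chasparis and Natschl\"ager \cite{CN} considered online output prediction for input-output stable plants of this kind. In their setting the predictions feed a model predictive controller, the experiment cannot be designed, and computation is limited. They proved that a reinforcement-learning supervisor finds the best of a given set of models, provided that the performance of each model settles in the mean as it is trained. This leaves a prior question: \emph{is there any efficiently trainable model that becomes accurate on every such plant, whatever the operating conditions?}

The available guarantees do not answer it. Finite-sample results for partially observed bilinear and switched systems \cite{SRD,SJFD,Tutorial} use independent random inputs, and regress on a number of input products that is exponential in the memory length. Online predictors with small regret are known for linear time-invariant systems \cite{Ghai,TP,PZ}, where a long regression has few coefficients. Recursive output-error and extended least-squares methods have fixed size, but their analysis needs a positive-real condition \cite{Landau,Ljung,LW}. That condition can be relaxed by longer regressors \cite{MNX}, which again have exponential size for a bilinear plant.

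We answer the question for plants with bounded outputs and no process noise, whose state is determined by the noise-free outputs of one control interval. Within this class the answer depends on feedback.
\begin{enumerate}
\item[a)] \emph{In open loop, stability suffices.} A polynomial-time predictor has cumulative squared error $O(\log^3T)$ on every exponentially stable plant and every input sequence. The constant is polynomial in the dimensions and in a known bound on the stability and observability constants (Theorem~\ref{Th:Open}).
\item[b)] \emph{In closed loop, it does not}, under a standard cryptographic assumption. On stable plants of size $T^\delta$, a controller adapted to the plant can force any polynomial-time predictor to incur error $T^{1/2-\delta}$ with Gaussian noise, and $T^{1-\delta}$ with bounded state-dependent noise. This happens although every state variable is measured at every step (Theorem~\ref{Th:Closed}).
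\item[c)] \emph{In closed loop, dissipativity suffices.} If the plant has a common quadratic Lyapunov function, a recursion of fixed size has error $O(\log T)$ when there is a stability margin, and $O(\sqrt{T\log T})$ when there is none. It needs neither the Lyapunov function nor a positive-real condition (Theorem~\ref{Th:Diss}).
\item[d)] Under the same cryptographic assumption, the exponents of the margin, the condition number and the horizon in c) are optimal for polynomial-time predictors, up to polynomial factors in the dimension (Theorem~\ref{Th:Sharp}).
\end{enumerate}

The direct prediction-error method treats open- and closed-loop data alike \cite{FL}. Statistically this is justified here too, since unlimited computation gives logarithmic error in all four cases (Proposition~\ref{Pr:Stat}). Results a) and b) show that computationally the two kinds of data differ. We know of no earlier separation of this type in system identification. The lower bounds of \cite{TPhard} are statistical, and the cryptographic separation of \cite{GMR} is between exploration and supervised learning.

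Several tools are borrowed. Encoding a cryptographic function in an automaton with \emph{hidden} state goes back to Kearns and Valiant \cite{KV}, and we use Barrington's theorem \cite{Barrington} to do so. The new step in b) is a feedback mechanism that conceals and amplifies such a computation while its state is being measured. The predictor in c) is a defensive forecaster \cite{VNTS,FP}, namely a vector version of the regression-based calibration of Foster and Kakade \cite{FK}. Farina and Perdomo \cite{FP} obtain calibrated forecasts for linear systems. We show that calibration, combined with a Lyapunov inequality, implies accuracy. The argument treats the product of the Lyapunov and system matrices as a free parameter, as in convex parametrizations of stable models \cite{TMM}. The predictor in a) draws on the boosting idea of multicalibration \cite{HKRR} and on prediction by minimizing an inverse moment form \cite{Marx}.

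Section~\ref{sec:Framework} sets up the problem and Section~\ref{sec:Schemes} describes the two predictors. Section~\ref{sec:Analysis} states the results, Section~\ref{sec:Technical} proves them, and Section~\ref{sec:Conclusions} lists what remains open.

\emph{Notation:}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ the $\ell_1$ norm, and $\|\cdot\|_F$ the Frobenius norm; a finite sequence of vectors is treated as one long vector;
\item $v[i]$ is the $i$th entry of $v$, $\ve_i$ is a unit vector, $\mathbf 1$ is the all-ones vector, and $M^+$ is the pseudoinverse of $M$;
\item $\clip$ is the projection onto the unit ball, applied termwise to sequences;
\item $c$ denotes positive absolute constants, which may change between occurrences.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Framework \& Objective}\label{sec:Framework}

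\subsection{Framework}

Over the control intervals $k=1,\dots,T$, with $T\ge3$, the plant evolves as
\begin{equation}\label{eq:Plant}
\begin{aligned}
x_k&=A(u_k)x_{k-1}+B(u_k)d_k, & x_0&=0,\\
z_k&=C(u_k)x_k+D(u_k)d_k, & y_k&=z_k+\nu_k .
\end{aligned}
\end{equation}
Here $u_k\in\cU$ is the control input, $d_k$ is a known disturbance, $z_k\in\Rs^p$ is the noise-free output and $y_k$ is its measurement. We write $A_k\df A(u_k)$, and likewise for the other matrices, and we set $s\df p+\dim d_k$. For $k\le0$, $u_k$ is a fixed element of $\cU$ and all other signals vanish. We consider two types of plant.
\begin{itemize}
\item[(B)] $\cU=[-1,1]^m$, the matrices $A,B$ are affine in $u$, and $C,D$ are constant. We set $q\df m+1$.
\item[(F)] $\cU$ has $q$ elements and the matrices depend on $u$ arbitrarily.
\end{itemize}

Type (B) is the discrete-time bilinear system. Type (F) contains the exact sampled form of the continuous-time system of \cite{CN},
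\begin{equation}\label{eq:CT}
\dot x=\bar A(u)x+\bar B(u)d,\qquad \text{output } \bar Cx,\qquad \bar A,\bar B \text{ affine in } u,
\end{equation}
when the input has finitely many levels. Indeed, suppose that $u$ and $d$ are held over each control interval, which consists of $N$ sampling periods of length $T_s$. Let $x_k$ be the state at the end of the interval and let $z_k$ stack the $N$ output samples. Then \eqref{eq:Plant} holds, and $C(u)$ has the blocks $\bar Ce^{-jT_s\bar A(u)}$, $0\le j<N$.

We assume throughout that \emph{$C(u)$ is injective for every $u$}. For \eqref{eq:CT}, this says that the linear system obtained by freezing the input is observable from $N$ samples. It does not require a sensor on every state variable.

\begin{definition}
For $\Gamma\ge1$, the plant is \emph{$\Gamma$-stable} if $B(u)$, $C(u)$, $C(u)^+$ and $D(u)$ have norm at most $\Gamma$ for all $u$, and
$\|A(u_j)\cdots A(u_1)\|\le\Gamma e^{-j/\Gamma}$ for all $j$ and all $u_1,\dots,u_j\in\cU$.
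\end{definition}

\begin{definition}
For $\gamma\in[0,1]$ and $\kappa,G\ge1$, the plant is \emph{$(\gamma,\kappa)$-dissipative with gain $G$} if there is a matrix $P\succ0$ such that, for all $u$,
\begin{equation}\label{eq:Diss}
A(u)\tr PA(u)\preceq(1-\gamma)P,\qquad \kappa^{-1}P\preceq C(u)\tr C(u)\preceq P,
\end{equation}
and $\|P^{1/2}B(u)\|\le G$, $\|D(u)\|\le G$.
\end{definition}

\subsection{Questions}

In interval $k$, the pair $(u_k,d_k)$ is announced, the predictor issues $\hat z_k$, and then $y_k$ is revealed. The predictor does not know the plant. In \emph{open loop}, the sequence $(u_k,d_k)$ is arbitrary but fixed in advance. In \emph{closed loop}, it is generated by a \emph{controller}, by which we mean any possibly randomized function of the past. The performance measure is
$$\cE_T\df\Ex\sum_{k=1}^T\|\hat z_k-z_k\|^2 .$$
For conditionally centered noise, this equals the expected excess of $\sum_k\|y_k-\hat z_k\|^2$ over the loss of a predictor that knows the plant.

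A predictor is \emph{efficient} if its running time is polynomial in $T$, $q$, $s$ and, where it is supplied, $\Gamma$. It may be randomized, and it reads polynomially many digits of each signal.

\begin{question}\label{Q:Stable}
Does stability allow an efficient predictor to keep $\cE_T$ small without any excitation? Does it matter whether the loop is closed?
\end{question}

\begin{question}\label{Q:Recursive}
Which plants can be predicted in closed loop by a recursion of fixed, polynomial size, and how well?
\end{question}

\subsection{Motivation: thermal networks}

Consider temperatures $x[i]$ with heat capacities $c_i>0$, obeying
$$c_i\dot x[i]=\sum_jf_{ji}(u)\,(x[j]-x[i]).$$
The sum includes boundary nodes, whose temperatures form $d$. The coefficients $f_{ji}(u)\ge0$ are affine in $u$ and account for conduction and for the flows of air and water. Symmetric conduction and mass balance give $\sum_jf_{ji}=\sum_jf_{ij}$ at every interior node. For $d=0$ it follows that
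$$\frac{d}{dt}\sum_ic_ix[i]^2\le\sum_{i,j}f_{ji}(u)\big(x[j]^2-x[i]^2\big)\le0,$$
where $i$ runs over the interior nodes. Thus the first inequality in \eqref{eq:Diss} holds with $\gamma=0$ at least, and with $P$ a multiple of $\mathrm{diag}(c_i)$. The engineer knows that $P$ exists, but knows neither the capacities nor the coordinates in which $P$ is diagonal.

\subsection{Objective}

We seek guarantees that hold for every input sequence or every controller, and whose constants are polynomial in the size of the plant. Where there are none, we seek lower bounds for all efficient predictors. Such bounds cover any efficient supervisor that chooses among polynomially many efficiently trained models.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Online Prediction Schemes}\label{sec:Schemes}

Both predictors encode the control input by a vector $\chi_k\in\Rs^Q$ with $\|\chi_k\|^2\le Q$. For type (B), $\chi_k\df(1,u_k)$ and $Q=q$. For type (F), $\chi_k$ is the indicator vector of the pair $(u_{k-1},u_k)$ and $Q=q^2$. We will use the following fact.
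\begin{itemize}
\item[(L)] Every matrix function $M$ that is affine in $u_k$ (type (B)), or that depends only on $(u_{k-1},u_k)$ (type (F)), equals $\sum_i\chi_k[i]M_i$ for constant matrices with $\|M_i\|\le\sup\|M\|$. Hence $Mv=[M_1\cdots M_Q](\chi_k\otimes v)$.
\end{itemize}

\subsection{Prediction in open loop}

For a trial output sequence $w=(w_1,\dots,w_t)$, with $w_0\df0$, let
$$\varphi_k[w]\df\chi_k\otimes(w_k,w_{k-1},d_k,d_{k-1})\in\Rs^{2Qs}.$$
For a pair $\Xi=(\Xi',\Xi'')$ of matrices with $p$ rows, define the sequence $\cT[w]\Xi$ by
$$(\cT[w]\Xi)_k\df\Xi'(\chi_k\otimes\varphi_k[w])+\Xi''(\chi_{k+1}\otimes\varphi_{k+1}[w]),\qquad 1\le k\le t,$$
where the second term is omitted for $k=t$. The pair $\Xi$ has $R\df4pQ^2s$ entries. Let $\mathcal X$ be the box in which they all lie in $[-2\Gamma,2\Gamma]$.

Algorithm~1 (Table~\ref{Tb:Open}) first denoises the past outputs by repeated regression on its own estimate. It then extends the trajectory by one step, keeping its regressors as close as possible to the directions already seen. The parameter $\beta$ is fixed in Proposition~\ref{Pr:Smooth}.

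\begin{table}[t!]
\fbox{\small\begin{minipage}{0.95\textwidth}
{\bf Algorithm 1.} \emph{Open-loop prediction, given $\Gamma$ and $T$}\\[-4pt]
\rule{\textwidth}{0.4pt}
In interval $t+1$, for $t=0,\dots,T-1$:
\begin{enumerate}
\item (\textbf{\emph{smoothing}}) Set $w^0\df0\in(\Rs^p)^t$ and $I_0\df\lceil16\Gamma^{14}\log T\rceil$. For $i=0,\dots,I_0-1$:
\begin{itemize}
\item project $(y_1,\dots,y_t)$ onto the convex set $w^i+\cT[w^i]\mathcal X$;
\item pick $\Xi^i\in\mathcal X$, with entries that are multiples of $1/(8QRT)$, such that $w^i+\cT[w^i]\Xi^i$ is within distance $1$ of this projection;
\item set $w^{i+1}\df\clip(w^i+\cT[w^i]\Xi^i)$.
\end{itemize}
\item (\textbf{\emph{weighting}}) With $w\df w^{I_0}$, set $W_t\df\beta I+\sum_{k\le t}\varphi_k[w]\varphi_k[w]\tr$.
\item (\textbf{\emph{prediction}}) Find $v\in(\Rs^p)^{t+1}$ that minimizes
$$\cJ_t(v)\df\sum_{k=1}^{t+1}e^{-(t+1-k)/\Gamma}\,\varphi_k[v]\tr W_t^{-1}\varphi_k[v],$$
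and issue $\hat z_{t+1}\df\clip(v_{t+1})$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm 1: predictor for stable plants in open loop.}\label{Tb:Open}
\end{table}

\subsection{Prediction in closed loop}

The second predictor uses a regressor that contains the prediction about to be made:
$$\phi_k(z)\df\chi_k\otimes(z,\hat z_{k-1},y_{k-1},d_k,d_{k-1}),\qquad \phi_k\df\phi_k(\hat z_k).$$
Algorithm~2 (Table~\ref{Tb:Closed}) regresses its past residuals on $\phi_k$. It then issues a prediction that this regression cannot improve within the unit ball.

\begin{table}[t!]
\fbox{\small\begin{minipage}{0.95\textwidth}
{\bf Algorithm 2.} \emph{Closed-loop prediction}\\[-4pt]
\rule{\textwidth}{0.4pt}
Set $S_0\df0$, $V_0\df I$, $\hat z_0\df0$. In interval $k=1,2,\dots$:
\begin{enumerate}
\item (\textbf{\emph{correction}}) Form the affine map $h_k(z)\df S_{k-1}V_{k-1}^{-1}\phi_k(z)$.
\item (\textbf{\emph{prediction}}) Issue a point $\hat z_k$ of the unit ball such that
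\begin{equation}\label{eq:VI}
\ip{z-\hat z_k}{h_k(\hat z_k)}\le k^{-2}\quad\text{whenever }\|z\|\le1 .
\end{equation}
\item (\textbf{\emph{update}}) Set $S_k\df S_{k-1}+(y_k-\hat z_k)\phi_k\tr$ and $V_k\df V_{k-1}+\phi_k\phi_k\tr$.
\end{enumerate}
\end{minipage}}
\caption{Algorithm 2: recursive predictor for dissipative plants.}\label{Tb:Closed}
\end{table}

\subsection{Illustration}

Take $C=I$ and $D=0$, and let $e_k\df\hat z_k-z_k$. Algorithm~2 makes $e_k$ nearly orthogonal, over time, to every linear function of $\phi_k$. One such function is
$$P(\hat z_k-A_k\hat z_{k-1}-B_kd_k)=P(e_k-A_ke_{k-1}).$$
For $\gamma>0$, the Lyapunov inequality gives $\sum_ke_k\tr P(e_k-A_ke_{k-1})\ge\frac\gamma2\sum_ke_k\tr Pe_k$. The errors must therefore be small. The matrix $P$ appears in this argument but not in the algorithm.

\subsection{Discussion}

\textbf{\emph{Use of later inputs:}} The smoother in Algorithm~1 correlates $y_k$ with inputs applied after time $k$. This is legitimate only if those inputs do not react to $\nu_k$. Algorithm~2 correlates $y_k$ only with signals fixed before $y_k$ is measured.

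\textbf{\emph{Computational complexity:}} Algorithm~1 solves polynomially many convex quadratic programs. Algorithm~2 stores two matrices with $O(Q^2s^2)$ entries and one past sample. Its Step~2 reduces to linear algebra and univariate root finding (Proposition~\ref{Pr:VI}). For type (F), $V_k$ is block diagonal, and only the block of the current input pair is updated.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Performance Analysis}\label{sec:Analysis}

\subsection{Assumptions}

Let $\mathfrak F_k$ be the $\sigma$-algebra of everything determined before $y_k$ is revealed, including $u_k$, $d_k$ and $\hat z_k$. The following assumption is in force for all upper bounds, and all our counterexamples satisfy it.

\begin{assumption}[Signals]\label{As:Signals}
For all $k$, we have $\|z_k\|\le1$, $\|d_k\|\le1$, and $\Ex[e^{\ip{v}{\nu_k}}\mid\mathfrak F_k]\le e^{\|v\|^2}$ for every $v\in\Rs^p$.
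\end{assumption}

It implies $\Ex[\nu_k\mid\mathfrak F_k]=0$ and $\Ex[\|\nu_k\|^2\mid\mathfrak F_k]\le2p$. Other known bounds reduce to these by a change of units. Two sensor models will be used.
\begin{itemize}
\item \emph{Gaussian sensors}: the $\nu_k$ are independent with law $\mathcal N(0,I)$.
\item \emph{Binary sensors}, defined for $\|z_k\|_1\le1$: given $\mathfrak F_k$, the measurement takes the value $y\in\{\pm1\}^p$ with probability $2^{-p}(1+\ip{z_k}{y})$.
\end{itemize}
Binary sensors satisfy the noise condition. Their moment generating function is $\prod_i\cosh v[i]\cdot(1+\sum_iz_k[i]\tanh v[i])$, and $\cosh t\le e^{t^2/2}$, $|t-\tanh t|\le t^2/2$.

The lower bounds need a second assumption. A quantity is \emph{negligible} if it is $\lambda^{-\omega(1)}$ as $\lambda\to\infty$.

\begin{assumption}[Pseudorandomness]\label{As:PRF}
For each $\lambda$ there is a random function $f:\{0,1\}^\lambda\to\{0,1\}$, always computable by a Boolean circuit of fan-in two and depth $O(\log\lambda)$, with the following property. Given polynomially many independent uniform strings $\omega_i$, circuits of polynomial size have negligible advantage in distinguishing the labels $f(\omega_i)$ from independent uniform bits.
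\end{assumption}

This is the existence of weak pseudorandom functions in $\mathrm{NC}^1$. By Naor and Reingold \cite{NR}, it holds if either the decisional Diffie--Hellman problem or the factoring of Blum integers is hard for polynomial-size circuits.

\subsection{Stable plants}

\begin{theorem}[Open loop]\label{Th:Open}
There is a polynomial $K$ such that, for every $\Gamma$-stable plant of type (B) or (F) and every open-loop input sequence satisfying Assumption~\ref{As:Signals}, the efficient Algorithm~1 has
$$\cE_T\le K(\Gamma,q,s)\log^3T .$$
\end{theorem}

\begin{theorem}[Closed loop]\label{Th:Closed}
Let Assumption~\ref{As:PRF} hold. Fix $\delta>0$, an efficient predictor and one of the two sensor models. For all large $T$, there are a $\Gamma$-stable plant with $C=I$, $D=0$ and $\Gamma,s\le T^\delta$, and a controller depending on that plant, such that Assumption~\ref{As:Signals} holds and
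$$\cE_T\ge\begin{cases}T^{1/2-\delta}&\text{for Gaussian sensors,}\\ T^{1-\delta}&\text{for binary sensors.}\end{cases}$$
The plant is of type (B) with $m=2$. Only three input values are used, so it may also be taken of type (F) with $q=3$.
\end{theorem}

\begin{proof}
The two theorems are proved in Sections~\ref{sec:ProofOpen} and~\ref{sec:ProofClosed}.
\end{proof}

This answers Question~\ref{Q:Stable}. On the plants of Theorem~\ref{Th:Closed}, with the same sensors, every admissible open-loop input gives $\cE_T\le T^{O(\delta)}$ under Algorithm~1. The difficulty is thus caused by the dependence of the inputs on the measurement noise.

\subsection{Dissipative plants}

\begin{theorem}[Dissipative plants]\label{Th:Diss}
Let the plant be of type (B) or (F) and $(\gamma,\kappa)$-dissipative with gain $G$. Set $\Lambda\df Qp\,(s\log T+G^2)$. Under every controller for which Assumption~\ref{As:Signals} holds, Algorithm~2 has
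$$\cE_T\le c\,\min\Big\{\frac{\kappa\Lambda}{\gamma},\ \sqrt{p\,\kappa\Lambda T}\Big\}.$$
For $\gamma=0$ only the second bound applies. The algorithm uses none of $P$, $\gamma$, $\kappa$, $G$ and $T$.
\end{theorem}

\begin{theorem}[Optimality]\label{Th:Sharp}
Let Assumption~\ref{As:PRF} hold. Fix $\theta_1>0$, $\theta_2\in[0,1)$, $\delta>0$ and an efficient predictor, and set $\gamma=T^{-\theta_1}$, $\kappa=T^{\theta_2}$. For all large $T$, there are a $(\gamma,\kappa)$-dissipative plant with gain $1$ and $s\le T^\delta$, and an open-loop input sequence, such that with Gaussian sensors Assumption~\ref{As:Signals} holds and
$$\cE_T\ge T^{-\delta}\min\big\{\kappa/\gamma,\ \sqrt{\kappa T}\big\}.$$
The plant may be taken of type (B) with $m=2$, or of type (F) with $q=3$.
\end{theorem}

\begin{proof}
The two theorems are proved in Sections~\ref{sec:ProofDiss} and~\ref{sec:ProofSharp}.
\end{proof}

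These results answer Question~\ref{Q:Recursive} for dissipative plants. A longer vector $\chi_k$ extends Algorithm~2 to two further classes, as we show in Section~\ref{sec:ProofDiss}.

\begin{corollary}\label{Co:Ext}
Consider any controller for which Assumption~\ref{As:Signals} holds.
\begin{enumerate}
\item[(a)] Let the plant be $\Gamma$-stable of type (F), and let $r\df\lceil\Gamma\log2\Gamma\rceil$. If $\chi_k$ is the indicator vector of $(u_{k-r},\dots,u_k)$, then Algorithm~2 has $\cE_T\le q^{r+1}\,\mathrm{poly}(\Gamma,s)\log T$.
\item[(b)] Let the plant be the sampled form of \eqref{eq:CT} with $\cU=[-1,1]^m$, and let it be dissipative with $\gamma>0$. Let $\chi_k$ list the products of Chebyshev polynomials of degree at most $\log^2T$ in each of the $2m$ entries of $(u_{k-1},u_k)$. Then Algorithm~2 has $\cE_T=O(\log^{4m+1}T)$, with a constant depending on the plant.
\end{enumerate}
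\end{corollary}

\subsection{Discussion}

By part (a), each fixed stable plant of type (F) can be predicted in closed loop with logarithmic error, at a cost exponential in $\Gamma$. Theorem~\ref{Th:Closed} says that, under Assumption~\ref{As:PRF}, no method has both running time and error constant polynomial in $\Gamma$ and $s$.

The next statement confirms that our lower bounds concern computation alone. It is a standard consequence of exponential weighting (cf.\ \cite{Catoni}), proved in Section~\ref{sec:ProofStat}.

\begin{proposition}[Unlimited computation]\label{Pr:Stat}
Given $\Gamma$, there is a predictor with $\cE_T\le c\,qs^2\log(qs\Gamma T)$ for every plant of type (B) or (F) that is either $\Gamma$-stable or dissipative with gain $\Gamma$. The bound holds for all $\gamma,\kappa$ and for every controller satisfying Assumption~\ref{As:Signals}.
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
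\section{Technical Derivation}\label{sec:Technical}

\subsection{Proof of Theorem~\ref{Th:Open}}\label{sec:ProofOpen}

In this subsection, $K$ denotes universal polynomials in $(\Gamma,Q,s)$ that may change between occurrences. Let $F_k\df C_kA_kC_{k-1}^+$. By (L), there is a constant matrix $\Theta$, made of $Q$ blocks of norm at most $5\Gamma^4$, such that
$$\Theta\varphi_k[w]=w_k-D_kd_k-F_k(w_{k-1}-D_{k-1}d_{k-1})-C_kB_kd_k .$$
The right-hand side vanishes for $w=z$. Hence
\begin{equation}\label{eq:EqErr}
\Theta\varphi_k[w]=(\cL(w-z))_k,\qquad (\cL e)_k\df e_k-F_ke_{k-1},\quad e_0\df0 .
\end{equation}
Since $C_k^+C_k=I$, products of the $F_k$ telescope:
\begin{equation}\label{eq:Decay}
\|F_k\cdots F_{k-j+1}\|=\|C_kA_k\cdots A_{k-j+1}C_{k-j}^+\|\le\Gamma^3e^{-j/\Gamma}.
\end{equation}
As $\sum_{j\ge0}e^{-j/\Gamma}\le2\Gamma$, on sequences of any length we have $\|\cL\|\le2\Gamma^3$ and $\|\cL^{-1}\|\le2\Gamma^4$.

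\begin{proposition}[Smoothing]\label{Pr:Smooth}
There is a universal polynomial $K_0\ge4Q$ such that, with $\beta\df K_0(\Gamma,Q,s)\log^2T$, the following holds for each $t<T$. With probability at least $1-T^{-2}$, the output $w$ of the smoothing step satisfies $\sum_{k\le t}\|w_k-z_k\|^2\le\beta$.
\end{proposition}

\begin{proof}
All sequences have length $t$. The terms of $w^i$ lie in the unit ball, so $\|\cT[w^i]\Xi\|$ is at most $4Q\sqrt{RT}$ times the largest absolute entry of $\Xi$. Rounding the coefficients of the projection toward zero therefore moves it by at most $1/2$. Thus $\Xi^i$ exists and can be found from an approximate projection.

\emph{One iteration.} By \eqref{eq:EqErr},
$$(\cL\tr\cL(w-z))_k=\Theta\varphi_k[w]-F_{k+1}\tr\Theta\varphi_{k+1}[w],$$
with the last term absent for $k=t$. Apply (L) to the identity matrix and to $F_{k+1}\tr$. This gives
$$-(4\Gamma^6)^{-1}\cL\tr\cL(w-z)=\cT[w]\Xi^*,$$
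where the entries of $\Xi^*$ are at most $5\Gamma^7/(4\Gamma^6)\le2\Gamma$ in absolute value. So $\Xi^*\in\mathcal X$. Moreover, $\|I-(4\Gamma^6)^{-1}\cL\tr\cL\|\le1-a$ with $a\df1/(16\Gamma^{14})$. The set $w^i+\cT[w^i]\mathcal X$ thus contains a point within distance $(1-a)\|w^i-z\|$ of $z$.

Let $\Pi_i$ be the orthogonal projector onto the range of $\cT[w^i]$. The projection of $y=z+\nu$ onto the above set equals that of $z+\Pi_i\nu$, and so lies within $\|\Pi_i\nu\|$ of the projection of $z$. Clipping does not increase the distance to $z$. Therefore
\begin{equation}\label{eq:Iter}
\|w^{i+1}-z\|\le(1-a)\|w^i-z\|+\|\Pi_i\nu\|+1 .
\end{equation}

\emph{The noise.} Iterating Assumption~\ref{As:Signals} gives $\Ex e^{\ip v\nu}\le e^{\|v\|^2}$ for every deterministic sequence $v$. Let $\Pi$ be a deterministic projector of rank at most $R$. A $\frac12$-net of the unit sphere in its range has at most $5^R$ points. Hence $\|\Pi\nu\|^2\le16(R\log5+\tau)$ with probability at least $1-e^{-\tau}$.

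The iterate $w^i$ is a function of the inputs and of the grid points $\Xi^0,\dots,\Xi^{i-1}$. \emph{Because the inputs are fixed in advance}, all the $\Pi_i$ belong to a deterministic family of at most $I_0(KT)^{RI_0}$ projectors. A union bound gives $\max_i\|\Pi_i\nu\|^2\le K\log^2T$ with probability at least $1-T^{-2}$. On this event, \eqref{eq:Iter} and $(1-a)^{I_0}\|z\|\le1$ yield $\|w^{I_0}-z\|\le K\log T$. \qed
\end{proof}

Fix $t$ and assume the event of Proposition~\ref{Pr:Smooth}. Define the deterministic matrices $W^\circ_t\df\beta I+\sum_{k\le t}\varphi_k[z]\varphi_k[z]\tr$. Since $\sum_{k\le t}\|\varphi_k[w]-\varphi_k[z]\|^2\le2Q\beta$, we have
\begin{equation}\label{eq:Gram}
W_t^\circ\preceq(1+4Q)\beta I+2\sum_{k\le t}\varphi_k[w]\varphi_k[w]\tr\preceq5Q\,W_t .
\end{equation}
By \eqref{eq:EqErr}, $\trace(\Theta W_t\Theta\tr)=\beta\|\Theta\|_F^2+\|\cL(w-z)\|^2\le K\beta$. It follows that
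\begin{equation}\label{eq:Conf}
\|\Theta\varphi\|^2\le K\beta\,\varphi\tr W_t^{-1}\varphi\qquad\text{for every vector }\varphi .
\end{equation}

Let $v$ minimize $\cJ_t$. Solve \eqref{eq:EqErr} for $v_{t+1}-z_{t+1}$. Then \eqref{eq:Decay}, the Cauchy--Schwarz inequality and \eqref{eq:Conf} give
$$\|v_{t+1}-z_{t+1}\|^2\le2\Gamma^7\sum_{k\le t+1}e^{-(t+1-k)/\Gamma}\|\Theta\varphi_k[v]\|^2\le K\beta\,\cJ_t(v)\le K\beta\,\cJ_t(z).$$
Put $\varrho_k\df\varphi_k[z]\tr(W^\circ_{k-1})^{-1}\varphi_k[z]$. By \eqref{eq:Gram} and the monotonicity of $W^\circ_t$,
$$\cJ_t(z)\le5Q\sum_{k\le t+1}e^{-(t+1-k)/\Gamma}\varrho_k .$$
Since $\varrho_k\le4Q/\beta\le1$,
$$\sum_{k\le T}\varrho_k\le2\sum_{k\le T}\log(1+\varrho_k)=2\log\det(W_T^\circ/\beta)\le4Qs\log(1+T).$$
Clipping does not increase the error, and each exceptional event contributes at most $4T^{-2}$ to $\cE_T$. Summing over $t$ gives $\cE_T\le K\beta\log T\le K\log^3T$. \qed

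\subsection{Pseudorandom blocks}\label{sec:Blocks}

Barrington's theorem \cite{Barrington} states the following. A Boolean function with a circuit of fan-in two and depth $j$ is computed by a sequence of at most $4^j$ instructions. Each instruction reads one input bit and accordingly applies one of two permutations of $\{1,\dots,5\}$. The composition is the identity if the function value is $0$, and the cycle $(1\,2\,3\,4\,5)$ if it is $1$.

\begin{proposition}[Blocks]\label{Pr:Block}
There is a polynomially bounded multiple $\ell$ of $\lambda$ with the following property. For $\omega\in\{0,1\}^\lambda$, let $\bar\omega\in\{1,2\}^\ell$ be the periodic repetition of $\omega+\mathbf 1$. For every $f$ as in Assumption~\ref{As:PRF} and every signed permutation matrix $\Sigma$ on $\Rs^4$, there are signed permutation matrices $M_{j,1},M_{j,2}$ on $\Rs^5\otimes\Rs^4$, $1\le j\le\ell$, such that for all $\omega$ and $v$,
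$$M_{\ell,\bar\omega[\ell]}\cdots M_{1,\bar\omega[1]}(\ve_1\otimes v)=\ve_1\otimes\Sigma^{f(\omega)}v .$$
\end{proposition}

\begin{proof}
Run Barrington's program on the first factor. Then apply $\Sigma$ on the subspace $\ve_2\otimes\Rs^4$ and the identity on its complement. Then run the inverse instructions in reverse order. Insert identity instructions so that the bits are read cyclically and the length does not depend on $f$. \qed
\end{proof}

We call this sequence of matrices a \emph{$\Sigma$-block}, and $f(\omega)$ its \emph{bit}. From now on, $\ve_1\otimes v$ is abbreviated to $v$.

Both counterexamples use inputs labelled $0,1,2$, with state matrices $0$, $A^{(1)}$, $A^{(2)}$ and with $B=I$, $D=0$. To obtain a plant of type (B), identify the labels with $(0,0)$, $(1,1)$, $(1,-1)$ and set
$$A(u)\df\tfrac12u[1](A^{(1)}+A^{(2)})+\tfrac12u[2](A^{(1)}-A^{(2)}).$$
On $[-1,1]^2$ this is a convex combination of $\pm A^{(1)}$ and $\pm A^{(2)}$. Norm bounds on products of $A^{(1)},A^{(2)}$ therefore extend to all inputs.

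In both proofs we take $\lambda=\lceil T^{\delta'}\rceil$, with a fixed and sufficiently small $\delta'>0$. An efficient predictor then runs in time polynomial in $\lambda$. The finite-precision data that it reads can be sampled in polynomial time with negligible error.

\subsection{Proof of Theorem~\ref{Th:Closed}}\label{sec:ProofClosed}

The plant first computes a pseudorandom sign at an amplitude too small to be measured. Each later stage uses a concealed sign to mask a new computation, which produces another concealed sign at $3/2$ times the amplitude. Feedback prevents the measurements from being combined with what later inputs disclose.

\subsubsection{The plant.}
The state space is a direct sum of $L$ layers, each a copy of $\Rs^5\otimes\Rs^4$. The matrices $A^{(1)},A^{(2)}$ map each layer to the next, and the last layer to zero. Time is divided into $\lfloor T/L\rfloor$ \emph{episodes} of $L$ steps, followed by zero inputs. We define the layer maps by describing an episode that runs to completion. After step $i$, the state lies in layer $i$.

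Let $\varepsilon_j\df(2/3)^{\lambda+1-j}\varepsilon$, where $\varepsilon$ is fixed below. Every block has its own function $f$, drawn independently and then built into the plant. Each time a block is executed, the controller feeds it $\bar\omega$ for a fresh uniform $\omega$. Let $\Sigma_1,\Sigma_2$ be the permutations of $\Rs^4=\Rs^2\otimes\Rs^2$ that swap the two coordinates of the first and of the second factor.

The first step has input $0$, and its disturbance puts $\varepsilon_1\ve_1$ in the first layer. A $(-I)$-block turns this into $\varepsilon_1b\,\ve_1$, with $b\in\{\pm1\}$. Then come the stages $j=1,\dots,\lambda$. Stage $j$ starts from $\varepsilon_jb\,\ve_1$ and proceeds as follows.
\begin{enumerate}
\item[(S1)] A $\Sigma_1$-block and a $\Sigma_2$-block produce $\varepsilon_jb\,\ve_\sigma$, where $\sigma\in\{1,\dots,4\}$ encodes their two bits.
\item[(S2)] In one step, the input selects between $I$ and $-I$. The controller selects $bI$, which \emph{discloses} $b$, and the disturbance adds $-\varepsilon_j\mathbf 1/4$. The state becomes $\varepsilon_j(\ve_\sigma-\mathbf 1/4)$.
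\item[(S3)] A $(-I)$-block produces $\varepsilon_jb'(\ve_\sigma-\mathbf 1/4)$, with a new sign $b'$.
\item[(S4)] In two steps, the input selects between $I$ and $\Sigma_1$, and then between $I$ and $\Sigma_2$. The controller undoes the swaps of (S1), which discloses $\sigma$. The state becomes $\varepsilon_jb'(\ve_1-\mathbf 1/4)$.
\item[(S5)] One step, with input $1$, applies $v\mapsto(v[1]-v[2]-v[3]-v[4])\ve_1$ to the factor $\Rs^4$; input $2$ would do the same. The state becomes $\frac32\varepsilon_jb'\ve_1=\varepsilon_{j+1}b'\ve_1$.
\end{enumerate}
The episode has $L=O(\lambda\ell)$ steps and $3\lambda+1$ blocks. It ends in the state $\varepsilon b^*\ve_1$, where $b^*$ is the last sign. Throughout, $\|x_k\|_1\le\varepsilon$ and $\|d_k\|\le\varepsilon$.

Every layer map is nonexpansive in $\ell_1$. A product of $j$ state matrices acts between distinct pairs of layers by $20\times20$ matrices of this kind. Its spectral norm is thus at most $\sqrt{20}$, and it is zero for $j\ge L$. With $C=I$, the plant is $L$-stable once $L\ge13$, and $s=40L$.

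\subsubsection{The controller.}
Let $\eta\df1/(2L)$. Let $\mu$ be the law of a measurement of the zero state, and let $\pi_z$ be the density, with respect to $\mu$, of a measurement of the state $z$.

For binary sensors, take $\varepsilon\df\eta$. Then $\pi_z(y)=1+\ip zy\ge1-\eta$.

For Gaussian sensors, take $\varepsilon\df T^{-1/4}/(4L)$. Then $\pi_z(y)=\exp(\ip zy-\|z\|^2/2)$, and
$$\mu(\pi_z<1-\eta/2)\le\mu(\ip zy<-\eta/4)\le e^{-\sqrt T/8}.$$
Replace $\pi_z$ by $\max\{\pi_z,1-\eta/2\}$, normalized to be a density. The change is negligible in $L^2(\mu)$, and the new density is at least $1-\eta$ for large $T$. We define the controller with the modified density. We also analyze it as if the sensors had that density, which changes the law of the whole trajectory by a negligible amount in total variation.

After each measurement $y_k$ of an episode, except the last, the controller continues with probability
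$$(1-\eta)/\pi_{z_k}(y_k).$$
It can compute $z_k$ from the plant and its own past inputs. Otherwise it \emph{aborts}: it applies $u=0$ and $d=0$ until the episode ends, so the state is zero from the next step on. With respect to $\mu$, the joint density of the measurement and the decision is
\begin{equation}\label{eq:Reject}
1-\eta\quad\text{(continue)},\qquad\qquad \eta+\pi_{z_k}(y)-1\quad\text{(abort)}.
\end{equation}
The first expression does not depend on the state. So, as long as the controller continues, the measurements carry no information about the state.

Call an episode a \emph{failure} if it is completed and $b^*\hat z_k[i^*]\le0$ at its last step, where $i^*$ is the coordinate that holds $\varepsilon b^*$. Each failure costs at least $\varepsilon^2$. Let $X\in[0,1]$ be the fraction of episodes that are failures. We will show that $\Ex X\ge1/4-o(1)$, where the expectation includes the random functions.

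\subsubsection{Hybrid experiments.}
Number the blocks of an episode in order of execution. A block is \emph{muted} if, at each of its $\ell$ steps, the measurement is drawn from $\mu$ and the controller aborts independently with probability $\eta$. A muted block affects the experiment only through its string $\omega$ and its bit, which determines the state at its end.

In experiment $\mathsf H_i$, blocks $1,\dots,i$ are muted, and their bits are replaced by fresh uniform bits in every episode. All other steps follow \eqref{eq:Reject}. Experiment $\mathsf H_i'$ is the same, except that block $i$ keeps its bit $f(\omega)$. The actual experiment is $\mathsf H_0$.

(A) \emph{The last experiment.} In $\mathsf H_{3\lambda+1}$, an episode is completed with probability $(1-\eta)^{L-1}\ge1/2$. The sign $b^*$ is uniform and no input discloses it. By \eqref{eq:Reject}, conditionally on completion it is independent of everything seen before the last prediction of the episode. Hence $\Ex X\ge1/4$.

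(B) \emph{From $\mathsf H_i'$ to $\mathsf H_i$.} In $\mathsf H_i'$, the function $f$ of block $i$ enters only through at most $T$ pairs $(\omega,f(\omega))$ with independent uniform $\omega$. Fix the functions of the other blocks. Given these pairs, a circuit of polynomial size can simulate the experiment, including the predictor, and accept with probability $X$. Given uniform labels instead, it simulates $\mathsf H_i$. By Assumption~\ref{As:PRF}, applied to the worst $i$ and the worst choice of the other functions, $\Ex X$ changes by a negligible amount, uniformly in $i$.

(C) \emph{From $\mathsf H_{i-1}$ to $\mathsf H_i'$.} Fix all the functions. The \emph{record} of an episode consists of its inputs, disturbances and measurements, together with $b^*$ if it is completed. The records are independent across episodes, and they determine $X$ together with the predictor's own randomness. By \eqref{eq:Reject}, the two laws of a record agree except on records that abort inside block $i$.

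For $i=1$, the state in the block has $\ell_1$ norm $\varepsilon_1\le(2/3)^\lambda$. Then $\int|\pi_z-1|\,d\mu$ is negligible, and so is the distance between the two experiments.

Let $i>1$. Condition on reaching a given step of block $i$, and on the inputs up to that step and the measurements before it. Write $\bar\Ex$ for this conditional expectation. In $\mathsf H_{i-1}$, the undisclosed bits of the earlier blocks are still independent and uniform, by \eqref{eq:Reject}. We claim that the current state $z$ satisfies
\begin{equation}\label{eq:Centered}
\bar\Ex z=0 .
\end{equation}
In a block of (S1), $z$ is the undisclosed sign $b$ times a vector that does not depend on $b$. In the block of (S3), $z$ is the image of $\varepsilon_j(\ve_\sigma-\mathbf 1/4)$ under a linear map fixed by the conditioning, and $\sigma$ is undisclosed. This proves \eqref{eq:Centered}.

After an abort, the undisclosed bits are never used again. So the density of measuring $y$ and aborting at this step is $\eta+\bar\Ex\pi_z(y)-1$ in $\mathsf H_{i-1}$, and it is $\eta$ in $\mathsf H_i'$.

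For binary sensors, \eqref{eq:Centered} gives $\bar\Ex\pi_z=1$, and the two laws coincide. For Gaussian sensors, let $z'$ be an independent copy of $z$. For the unmodified densities,
$$\int(\bar\Ex\pi_z-1)^2d\mu=\bar\Ex e^{\ip z{z'}}-1\le\bar\Ex\ip z{z'}+\bar\Ex\ip z{z'}^2\le\varepsilon^4 .$$
For the modified densities the integral is thus at most $2\varepsilon^4$ when $T$ is large. Summing over the steps of the block, the $\chi^2$ divergence between the two laws of a record is at most $2L\varepsilon^4/\eta$. The Kullback--Leibler divergence over all episodes is therefore at most $2T\varepsilon^4/\eta=1/(64L^3)$. By Pinsker's inequality, $\Ex X$ changes by at most $L^{-3/2}$.

There are fewer than $L$ blocks, so (A), (B) and (C) give $\Ex X\ge1/4-o(1)$ in $\mathsf H_0$. For large $T$, some choice of the functions therefore has
$$\cE_T\ge\tfrac15\lfloor T/L\rfloor\varepsilon^2 .$$
This is at least $cT/L^3$ for binary sensors and $c\sqrt T/L^3$ for Gaussian sensors. Since $L$ is polynomially bounded in $\lambda$, a small enough $\delta'$ gives the theorem. \qed

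\subsection{Proof of Theorem~\ref{Th:Diss}}\label{sec:ProofDiss}

We first check that Step~2 of Algorithm~2 can be carried out. The argument follows the classical treatment of trust-region problems \cite{MS}, but does not need a symmetric matrix.

\begin{proposition}[Prediction step]\label{Pr:VI}
For every affine map $h(z)=Mz+v$ on $\Rs^p$, there is $\hat z$ in the unit ball with $\ip{z-\hat z}{h(\hat z)}\le0$ for all $z$ in the ball. For rational data, such a point can be approximated in time polynomial in the input length and the number of digits required.
\end{proposition}

\begin{proof}
It suffices to find $\tau\ge0$ and $\|\hat z\|\le1$ with $h(\hat z)=\tau\hat z$ and $\tau(1-\|\hat z\|)=0$. Let $\tau_0$ be the largest of $0$ and the real eigenvalues of $M$. The rational function $z(\tau)\df(\tau I-M)^{-1}v$ is continuous on $(\tau_0,\infty)$ and tends to zero at infinity. If it has norm one somewhere on this interval, we are done.

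Otherwise it stays inside the ball. It then has a limit $z_0$ as $\tau\downarrow\tau_0$, and $h(z_0)=\tau_0z_0$. If $\tau_0=0$, take $\hat z=z_0$. If $\tau_0>0$, add to $z_0$ a multiple of a real eigenvector for $\tau_0$ so that the sum has norm one.

The construction uses linear algebra, one quadratic equation, and the real roots of two univariate polynomials of degree at most $2p$. These can all be handled in polynomial time. \qed
\end{proof}

The slack $k^{-2}$ in \eqref{eq:VI} absorbs the rounding error. Let $e_k\df\hat z_k-z_k$.

\begin{proposition}[Calibration]\label{Pr:Cal}
Let $\chi_k\in\Rs^Q$ be any function of the inputs up to time $k$ with $\|\chi_k\|^2\le Q$. Then Algorithm~2 satisfies, for every constant matrix $\Theta$,
$$\Ex\sum_{k\le T}\big(2\ip{e_k}{\Theta\phi_k}-\|\Theta\phi_k\|^2\big)\le c\,Qps\log T+\|\Theta\|_F^2 .$$
\end{proposition}

\begin{proof}
Let $\varrho_k\df\phi_k\tr V_{k-1}^{-1}\phi_k$. For a sequence $a=(a_k)$ in $\Rs^p$, define
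$$S_k^a\df\sum_{j\le k}a_j\phi_j\tr,\qquad \Psi_k^a\df\|S_k^aV_k^{-1/2}\|_F^2,\qquad h_k^a\df S_{k-1}^aV_{k-1}^{-1}\phi_k .$$
The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
\Psi_k^a-\Psi_{k-1}^a=\frac{2\ip{a_k}{h_k^a}-\|h_k^a\|^2+\varrho_k\|a_k\|^2}{1+\varrho_k}.
\end{equation}
The dimension of $\phi_k$ lies between $3Qp$ and $3Qs$, and $\Ex\|\phi_k\|^2\le Q(5+2p)\le7Qp$. The arithmetic--geometric mean inequality and Jensen's inequality yield
$$\Ex\sum_{k\le T}\frac{\varrho_k}{1+\varrho_k}\le\Ex\log\det V_T\le3Qs\log(1+3T).$$

We apply \eqref{eq:SM} to two sequences. For both, $h_k^a$ and $\varrho_k$ are $\mathfrak F_k$-measurable.
\begin{itemize}
\item For $a=y-\hat z$, we have $h_k^a=h_k(\hat z_k)$. By \eqref{eq:VI} with $z=z_k$, the conditional mean of $\ip{a_k}{h_k^a}$ is at most $k^{-2}$. That of $\|a_k\|^2$ is at most $4+2p$.
\item For $a=\nu$, the conditional mean of $\ip{a_k}{h_k^a}$ is zero, and that of $\|a_k\|^2$ is at most $2p$.
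\end{itemize}
In both cases $\Ex\Psi_T^a\le c\,Qps\log T$. Since $e=\nu-(y-\hat z)$, the same bound holds for $\Ex\Psi_T^e$. Finally, completing the square gives
$$\sum_{k\le T}\big(2\ip{e_k}{\Theta\phi_k}-\|\Theta\phi_k\|^2\big)-\|\Theta\|_F^2=2\trace(\Theta\tr S_T^e)-\|\Theta V_T^{1/2}\|_F^2\le\Psi_T^e .$$
Taking expectations proves the claim. \qed
\end{proof}

We now construct the matrix $\Theta$ to which the proposition is applied. Choose state coordinates in which $P=I$. Then $\|A_k\|^2\le1-\gamma$, $\|C_k\|\le1$, $\|C_k^+\|^2\le\kappa$ and $\|B_k\|\le G$. Define
$$\hat x_k\df C_k^+(\hat z_k-D_kd_k),\qquad \xi_k\df\hat x_k-x_k=C_k^+e_k,\qquad \Pi_k\df I-C_kC_k^+ .$$
The decomposition $e_k=C_k\xi_k+\Pi_ke_k$ is orthogonal, and $\Pi_ke_k=\Pi_k(\hat z_k-D_kd_k)$.

Fix $\alpha\in[0,1]$. It plays the role of an observer gain and is used only in the analysis. Let
\begin{align*}
g_k&\df\hat x_k-A_k\big(\hat x_{k-1}+\alpha C_{k-1}\tr(y_{k-1}-\hat z_{k-1})\big)-B_kd_k,\\
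\psi_k&\df\kappa^{-1}(C_k^+)\tr g_k+\Pi_k(\hat z_k-D_kd_k).
\end{align*}
The vector $\psi_k$ is linear in $(\hat z_k,\hat z_{k-1},y_{k-1},d_k,d_{k-1})$. Its coefficient matrix has norm at most $cG$ and has the form required by (L). Hence $\psi_k=\Theta\phi_k$ for a constant matrix with $\|\Theta\|_F^2\le c\,QpG^2$. Proposition~\ref{Pr:Cal} gives
\begin{equation}\label{eq:CalUsed}
\Ex\sum_{k\le T}\big(2\ip{e_k}{\psi_k}-\|\psi_k\|^2\big)\le c\Lambda .
\end{equation}

Next we bound the same sum from below. Subtracting the plant equation from the definition of $g_k$, and using $C_k\tr\Pi_k=0$, we get
$$g_k=\xi_k-A_k\zeta_{k-1},\qquad \zeta_k\df(I-\alpha C_k\tr C_k)\xi_k+\alpha C_k\tr\nu_k,\qquad \zeta_0=0 .$$
The two terms of $\psi_k$ are orthogonal, so $\|\psi_k\|^2\le\kappa^{-1}\|g_k\|^2+\|\Pi_ke_k\|^2$. Also $\ip{e_k}{\psi_k}=\kappa^{-1}\ip{\xi_k}{g_k}+\|\Pi_ke_k\|^2$. Therefore
\begin{align}
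\kappa\big(2\ip{e_k}{\psi_k}-\|\psi_k\|^2\big)&\ge\|\xi_k\|^2-\|\xi_k-g_k\|^2+\kappa\|\Pi_ke_k\|^2\notag\\
&\ge\|\xi_k\|^2-(1-\gamma)\|\zeta_{k-1}\|^2+\|\Pi_ke_k\|^2 .\label{eq:Supply}
\end{align}
The last step holds for every value of $u_k$. It is therefore unaffected by any dependence of $u_k$ on $\nu_{k-1}$.

The quantities $\xi_k$ and $C_k$ are $\mathfrak F_k$-measurable, and $0\preceq\alpha C_k\tr C_k\preceq I$. Thus
$$\Ex\|\zeta_k\|^2\le\Ex\|\xi_k\|^2-\alpha\,\Ex\|C_k\xi_k\|^2+2p\alpha^2 .$$
Using $\|\xi_k\|\ge\|C_k\xi_k\|$ and $\gamma+(1-\gamma)\alpha\ge\max\{\gamma,\alpha\}$, we obtain
$$\Ex\|\xi_k\|^2-(1-\gamma)\Ex\|\zeta_k\|^2\ge\max\{\gamma,\alpha\}\,\Ex\|C_k\xi_k\|^2-2p\alpha^2 .$$
Sum \eqref{eq:Supply} over $k$, shift the index of $\zeta$, and compare with \eqref{eq:CalUsed}. This gives
$$\max\{\gamma,\alpha\}\,\cE_T\le c\kappa\Lambda+2p\alpha^2T .$$
The choice $\alpha=0$ proves the first bound. If $\kappa\Lambda\le pT$, the choice $\alpha=\sqrt{\kappa\Lambda/(pT)}$ proves the second. Otherwise the second follows from $\cE_T\le4T$. \qed

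\begin{proof}[of Corollary~\ref{Co:Ext}]
(a) We use a path-dependent Lyapunov function, as in \cite{LD}. Let $\Phi_{k,j}\df A_k\cdots A_{k-j+1}$, with $\Phi_{k,0}\df I$, and let $Y_k\df\sum_{j=0}^r\Phi_{k,j}\Phi_{k,j}\tr$. Then $I\preceq Y_k\preceq2\Gamma^3I$. Since $\|\Phi_{k,r+1}\|\le1/2$,
$$A_kY_{k-1}A_k\tr=Y_k-I+\Phi_{k,r+1}\Phi_{k,r+1}\tr\preceq(1-\gamma)Y_k,\qquad\gamma\df3/(8\Gamma^3).$$
So $P_k\df2\Gamma^5Y_k^{-1}$ satisfies $A_k\tr P_kA_k\preceq(1-\gamma)P_{k-1}$ and $(2\Gamma^7)^{-1}P_k\preceq C_k\tr C_k\preceq P_k$. The matrix $P_k$ is $\mathfrak F_k$-measurable. In the coordinates $P_k^{1/2}x_k$, the proof of Theorem~\ref{Th:Diss} applies with $\kappa=2\Gamma^7$ and $G=2\Gamma^4$. The coefficients of $\psi_k$ now depend on $(u_{k-r},\dots,u_k)$, so $Q=q^{r+1}$.

(b) The matrices $A,B,C,D$ are real-analytic in $u$, and so is $C^+=(C\tr C)^{-1}C\tr$. The coefficient matrix of $\psi_k$ is thus real-analytic on a neighborhood of $[-1,1]^{2m}$, and its Chebyshev coefficients decay geometrically. Truncating the expansion gives a matrix $\Theta$ with $\|\Theta\|_F=O(1)$, and changes the coefficient matrix by $O(1/T)$ uniformly. The left-hand side of \eqref{eq:CalUsed} then changes by $O(1)$. The rest of the proof applies with $Q=O(\log^{4m}T)$. \qed
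\end{proof}

\subsection{Proof of Theorem~\ref{Th:Sharp}}\label{sec:ProofSharp}

A plant with a larger margin also belongs to the class. We may therefore lower $\theta_1$ and assume $2\theta_1+\theta_2\le1$. Then $\kappa\le\gamma^2T$, and the minimum in the theorem is $\kappa/\gamma$. The plant will compute a pseudorandom sign at an undetectable amplitude and accumulate it in a slow mode.

\subsubsection{The plant.}
Let $\rho\df\sqrt{1-\gamma}$. The state consists of $\ell+1$ layers $\Rs^5\otimes\Rs^4$ and one scalar \emph{accumulator}. Under input $i\in\{1,2\}$, layer $j\le\ell$ is mapped to layer $j+1$ by $\rho M_{j,i}$, where the $M_{j,i}$ form a $(-I)$-block for a random $f$. The accumulator $a$ is updated by
$$a\mapsto\rho\,(\rho a+\sqrt\gamma\,v),$$
where $v$ is the first coordinate of the last layer. The last layer is not used otherwise. Since $\rho^2+\gamma=1$, we have $\|A^{(i)}\|\le\rho$. Let $C$ multiply the layers by $\kappa^{-1/2}$ and the accumulator by $1$. The plant is $(\gamma,\kappa)$-dissipative with $P=I$ and gain $1$, and $s=O(\ell)$.

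\subsubsection{The inputs.}
Let $\varepsilon^2\df\kappa/(16T)$ and $H\df\lfloor1/\gamma\rfloor$. For small $\delta'$ we have $H/\ell\to\infty$. Divide time into $\lfloor T/H\rfloor$ episodes of length $H$, followed by zero inputs, and draw a fresh uniform $\omega$ for each episode.

An episode repeats a cycle of $\ell+1$ steps. In the first step of a cycle, the input is $1$ and the disturbance puts $\varepsilon\ve_1$ in the first layer. The other $\ell$ steps apply $\bar\omega$. At the very first step of an episode, the input is $0$ instead of $1$, which clears the previous state.

Let $b\df(-1)^{f(\omega)}$. At step $i$ of the episode, the accumulator equals $ba_i$, where $a_i\ge0$ does not depend on $f$ or $\omega$. Each completed cycle contributes $\varepsilon\sqrt\gamma$ to $a_i$, times a factor between $\rho^{2H}\ge c$ and $1$. Hence
$$a_i\le\varepsilon/\sqrt\gamma\quad\text{for all }i,\qquad\qquad a_i\ge c\,\varepsilon/(\ell\sqrt\gamma)\quad\text{for }i>H/2 .$$
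In particular, $\sum_{i\le H}a_i^2\le\varepsilon^2/\gamma^2\le1/16$. Only one layer is nonzero at a time, so the layers contribute at most $\varepsilon^2/\kappa=1/(16T)$ to $\|z_k\|^2$. Thus Assumption~\ref{As:Signals} holds.

\subsubsection{The error.}
Among the steps in the second halves of the episodes, let $X$ be the fraction at which $b$ times the predicted accumulator is nonpositive. We modify the experiment twice.

First, replace the measurements of the layers by pure noise. The Kullback--Leibler divergence is at most $T\varepsilon^2/(2\kappa)=1/32$, so $\Ex X$ changes by at most $1/8$.

The experiment now depends on $f$ only through the pairs $(\omega,f(\omega))$. Second, replace the signs $b$ by independent uniform signs. By Assumption~\ref{As:PRF}, the change in $\Ex X$ is negligible.

In the resulting experiment, the only information on the current sign is in the accumulator measurements of the current episode. Their laws for $b=1$ and $b=-1$ have divergence at most $2\sum_ia_i^2\le1/8$, and hence total variation distance at most $1/4$. So $\Ex X\ge3/8$ there, and $\Ex X\ge1/4-o(1)$ in the actual experiment.

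The second halves contain at least $T/4$ steps. Averaged over $f$ and the strings $\omega$, we therefore have
$$\cE_T\ge c\,T\varepsilon^2/(\ell^2\gamma)\ge c\,\kappa/(\ell^2\gamma).$$
Some choice of $f$ and of the strings attains this bound. It fixes a plant and an open-loop input sequence. A small enough $\delta'$ gives the theorem. \qed

\subsection{Proof of Proposition~\ref{Pr:Stat}}\label{sec:ProofStat}

For a dissipative plant, use coordinates with $P=I$. In both classes, all matrices and all products of state matrices then have norm at most $\Gamma$. The state dimension is at most $p$, so there are $O(qs^2)$ parameters. Perturbing each $A(u)$ by at most $1/(\Gamma T)$ keeps the products of length at most $T$ below $e\Gamma$ in norm. Hence a parameter grid of mesh $(qs\Gamma T)^{-c}$ contains a model whose clipped simulated output is within $1/T$ of $z_k$ for all $k\le T$, whatever the inputs. The set $\mathcal G$ of grid models has $\log|\mathcal G|\le c\,qs^2\log(qs\Gamma T)$.

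For $g\in\mathcal G$, let $z_k^g$ be its clipped output, and put
$$\Delta_k^g\df\|y_k-z_k^g\|^2-\|\nu_k\|^2,\qquad Z_k\df\frac1{|\mathcal G|}\sum_{g}\exp\Big(-\frac18\sum_{j\le k}\Delta_j^g\Big).$$
Predict the average of the $z_k^g$ with weights proportional to $\exp(-\frac18\sum_{j<k}\|y_j-z_j^g\|^2)$. By Assumption~\ref{As:Signals} and $\|z_k^g-z_k\|\le2$,
$$\Ex\big[e^{-\Delta_k^g/8}\mid\mathfrak F_k\big]\le e^{-\|z_k^g-z_k\|^2/16}\le1-\|z_k^g-z_k\|^2/32 .$$
Jensen's inequality gives $\Ex\log(Z_k/Z_{k-1})\le-\Ex\|\hat z_k-z_k\|^2/32$. Keeping only the accurate grid model gives $\Ex\log Z_T\ge-\log|\mathcal G|-1/8$. Hence $\cE_T\le32\log|\mathcal G|+4$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Future Work}\label{sec:Conclusions}

We studied bilinear plants with bounded outputs and measurement noise, whose state is determined by the noise-free outputs of one control interval. Stability makes them efficiently predictable from arbitrary open-loop data. Under a standard cryptographic assumption, it does not do so for closed-loop data. A common quadratic Lyapunov function restores efficient prediction under every controller, with exponents that are optimal under the same assumption.

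Three questions remain. For stable plants in closed loop with Gaussian sensors, Theorem~\ref{Th:Closed} gives the exponent $1/2$, and we do not know whether an efficient predictor attains it. Our upper bounds exclude process noise, for which the benchmark would be a Kalman filter with an input-dependent gain. Finally, the controller in Theorem~\ref{Th:Closed} is built to obstruct learning. It is open whether controllers that optimize a natural cost can have the same effect.

\end{document}
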